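# Measurable Farkas lemmas for Borel convex systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine when Farkas lemma holds with a single measurable multiplier for a consistent Borel convex system in Souslin locally convex spaces. No closedness or constraint qualification is assumed, and the multiplier may be discontinuous and take the value $+\infty$. For every probability there is a multiplier measurable with respect to it if and only if the inequality to be certified survives, in the mean, every perturbation of the system by a sum of three suitably bounded symmetric random vectors. Two vectors do not suffice. If medial limits exist, the multiplier can be taken universally measurable. A measurable Hahn-Banach theorem for finite Borel sublinear functions follows. We also prove that, on the dual of a separable Banach space whose ball embeds uniformly in a Hilbert space, every $w^*$-universally measurable linear functional commutes with the expectation of bounded random vectors. Hence the two definitions of a medial limit agree, and some Borel sublinear function on $\ell_\infty$ has no universally measurable linear minorant.

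Keywords: *Farkas lemma, measurable multipliers, measurable Hahn-Banach theorem, medial limits, barycentric formula.*

## INTRODUCTION

Farkas lemma certifies an implication

$$x\in C,\ g(x)\in -K\ \Rightarrow\ f(x)\ge\beta \tag{1}$$

by a multiplier. In economics and finance the multiplier is a price, and it is applied to random quantities. One then needs to know whether it is measurable and whether it commutes with expectation. Neither is clear even under the Slater condition, since the multipliers for constraints in $\ell_\infty$ or $L^\infty$ are only finitely additive measures.

Exact multipliers are usually obtained from qualification or closedness conditions; see [7, 8, 9], and [13] for an algebraic setting. For closed convex systems, Dinh and Mo [10] avoid qualification conditions by using a net of multipliers, with $f+\liminf_i\,y_i^*\circ g\ge\beta$ on $C$. A limit inferior is not additive, however, and replacing it by an ultrafilter limit generally destroys measurability. The medial limits of Mokobodzki [16] and Christensen [6] have been used to overcome this difficulty in particular problems of finance [1, 17]. We know of no earlier necessary and sufficient condition for general Borel systems, or even for a Borel sublinear function to have a measurable linear minorant.

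In this paper we give such a condition. For consistent Borel cone-convex systems in Souslin spaces, measurable extended-valued multipliers exist exactly when (1) is stable under sums of three admissible symmetric random vectors (Theorem 3). We deduce a version for systems that are convex with respect to a finite Borel sublinear function, under the Slater-type condition of [10], and a measurable Hahn-Banach theorem (Theorem 6 and Corollary 7). We then show that, on a class of dual spaces containing $\ell_\infty$, $L^\infty[0,1]$ and all von Neumann algebras with separable predual, universal measurability of a linear functional already forces it to commute with expectation (Theorem 8). In these spaces, under the Slater condition, the criterion becomes stability under all bounded perturbations of mean zero, and it can fail (Corollary 11, Examples 12 and 13). Only the statements that mention hypothesis (M) below go beyond the usual axioms ZFC.

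## NOTATIONS AND PRELIMINARIES

All vector spaces are real. A *Souslin space* is a Hausdorff continuous image of $\mathbb N^{\mathbb N}$. Nonempty Borel subsets, countable products and countable topological sums of Souslin spaces are Souslin. The Borel $\sigma$-algebra of such a product is the product $\sigma$-algebra, Souslin subsets are universally measurable, and finite Borel measures on Souslin spaces are Radon [2, Chapters 6, 7].

Throughout, $X$ and $Y$ are Souslin locally convex spaces. Examples are the separable Fréchet spaces and the duals of separable Banach spaces with the $w^*$-topology. For a Borel probability $\nu$, "$\nu$-measurable" refers to the completion of $\nu$, and "universally measurable" means $\nu$-measurable for every $\nu$.

For a convex cone $K\subset Y$ containing $0$, we write $y\le_K y'$ if $y'-y\in K$. Let $C\subset X$ be convex. A mapping $g:C\to Y$ is *$K$-convex* if the set

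$$G:=\{(x,y)\in C\times Y:\ g(x)\le_K y\}$$

is convex. For a sublinear $S:Y\to\mathbb R$, it is *$S$-convex* if it is $K$-convex for $K=\{y:S(-y)\le0\}$. We call $(C,f,g,K)$ a *Borel convex system* if $C$ and $G$ are convex Borel sets and $f:C\to\mathbb R$ is convex and Borel. Extended-valued $f$ and $g$ are covered by intersecting $C$ with their domains.

A random vector is a Borel measurable mapping on a probability space. It is *symmetric* if $w$ and $-w$ have the same law. Random vectors are not assumed independent unless we say so. The expectation $\mathbb E$ of a variable bounded above lies in $[-\infty,+\infty)$.

A *generalized limit* is a linear functional $m$ on $\ell_\infty$ with $\liminf\le m\le\limsup$. Let $Q:=[-1,1]^{\mathbb N}$. The existence of medial limits is the hypothesis

**(M)** *Some generalized limit is universally measurable on $Q$.*

It follows from the continuum hypothesis [6, 16], and its negation is consistent with ZFC [14]. The following fact is standard.

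**Lemma 1** *Let $\nu$ be a Borel probability on $Y$, and let $u^k:Y\to Q$, $k\in\mathbb N$, be $\nu$-measurable. There is a generalized limit $m$ such that every $m\circ u^k$ is $\nu$-measurable. A generalized limit as in (M) serves for all $\nu$ and all $u^k$.*

**Proof.** Let $\rho:=\sum_k2^{-k}\rho_k$, where $\rho_k$ is the image of $\nu$ under $u^k$. It suffices that $m$ be $\rho$-measurable on $Q$, which proves the last assertion. The coordinate functions $a\mapsto a_j$ are bounded in $L^2(\rho)$. By weak compactness and Mazur's lemma there are convex combinations $c_n(a)$ of the $a_j$, $j\ge n$, that converge $\rho$-almost everywhere. Let $m(a)$ be the limit of $c_n(a)$ along a free ultrafilter. ∎

**Lemma 2** *After taking the product of the probability space with a finite one, the following hold.*

(i) *If $v$ and $v'$ have the same law, then $v-v'$ is a sum of two symmetric random vectors.*

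(ii) *A sum of finitely many symmetric random vectors is a sum of three.*

*In both cases each new vector equals, at each point, one of finitely many fixed linear combinations of the given vectors.*

**Proof.** (i) According to an independent fair coin, take the pair $(v,-v')$ or the pair $(-v',v)$.

(ii) Let $w=w_1+\dots+w_n$ and $s_j:=jw-n(w_1+\dots+w_j)$, so that $s_0=s_n=0$. For an independent uniform index $J\in\{1,\dots,n\}$,

$$w=nw_J+(s_J-s_{J-1}).$$

The vector $nw_J$ is symmetric, and $s_J$ and $s_{J-1}$ have the same law. Now apply (i). ∎

## MEASURABLE FARKAS LEMMA FOR K-CONVEX SYSTEMS

Let $(C,f,g,K)$ be a Borel convex system and $\beta\in\mathbb R$. Assume that the system is *consistent*, i.e., $(x_0,0)\in G$ for some $x_0$. Set

$$P:=\{ty:\ t>0,\ (x,y)\in G\},\qquad L:=P\cap(-P).$$

Thus $P$ is the convex cone generated by $g(C)+K$, it contains $K$, and $L$ is a linear subspace.

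A *multiplier* is an additive, positively homogeneous function $\lambda:P\to\mathbb R\cup\{+\infty\}$ such that $\lambda(0)=0$, $\lambda\ge0$ on $K$, and

$$f(x)+\lambda(g(x))\ge\beta,\quad\forall x\in C. \tag{2}$$

It is finite and linear on $L$, and so is an ordinary linear functional when $P=Y$. When speaking of measurability we put $\lambda=+\infty$ outside $P$.

A symmetric random vector $w$ in $Y$ is *admissible* if there are constants $t>0$ and $c\in\mathbb R$ such that, for every value $y$ of $w$ and each sign, the system

$$x\in C,\quad g(x)\le_K\pm ty,\quad f(x)\le c$$

has a solution. Some bound of this kind is needed even on the real line, since it follows from [23] that every constant is a sum of three symmetric random variables.

**Theorem 3 [Measurable Farkas lemma 1]** *Let $(C,f,g,K)$ be a consistent Borel convex system, $\beta\in\mathbb R$, and $B\subset Y$ any convex, symmetric, absorbing Borel set (for instance $B=Y$). The following are equivalent.*

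(i) *For all admissible symmetric random vectors $w_1,w_2,w_3$ and every random vector $\xi$ in $C$ with $f(\xi)$ bounded above,*

$$g(\xi)\le_K w_1+w_2+w_3\ \text{ a.s.}\ \Rightarrow\ \mathbb Ef(\xi)\ge\beta .$$

(i′) *Statement (i) holds whenever $(\xi,w_1,w_2,w_3)$ takes its values in a compact set and the $w_j$ take theirs in a multiple of $B$.*

(ii) *For every Borel probability $\nu$ on $Y$ there is a $\nu$-measurable multiplier.*

*Under (M), they are also equivalent to:*

(iii) *There is a universally measurable multiplier.*

**Proof.** The implications (i) $\Rightarrow$ (i′) and (iii) $\Rightarrow$ (ii) are trivial.

• [(ii) $\Rightarrow$ (i)] By (2), additivity and positivity on $K$, every multiplier satisfies

$$f(x)+\lambda(y)\ge\beta,\quad\forall(x,y)\in G. \tag{3}$$

Let $\nu$ be the average of the laws of the $w_j$, and let $\lambda$ be a $\nu$-measurable multiplier. Each $w_j$ has values in $L$, and (3) gives $|\lambda(w_j)|\le(c-\beta)/t$, where $t,c$ are its constants of admissibility. Since $\lambda$ is odd on $L$ and $w_j$ is symmetric, $\mathbb E\lambda(w_j)=0$. It remains to take expectations in $f(\xi)+\sum_j\lambda(w_j)\ge\beta$.

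• [(i′) $\Rightarrow$ (ii), and (i′) $\Rightarrow$ (iii) under (M)] We look for a bounded odd function that satisfies a family of finite inequalities. Linearity will follow from these inequalities at the end.

*Step 1: the inequalities.* Fix $c>\max\{f(x_0),\beta\}$ and put $b:=c-\beta$. Consider the Borel set

$$Z:=\{(y,x,x'):\ y\in B,\ (x,y)\in G,\ (x',-y)\in G,\ f(x)\le c,\ f(x')\le c\}.$$

Its projection $T$ on $Y$ is convex, symmetric and Souslin, and $0\in T\subset L$. If $y\in L$, convex combinations with $(x_0,0)$ show that $sy\in T$ for small $s>0$. Hence $L=\bigcup_k kT$.

Let $R_n$ be the Borel set of all $p=(x,r,z_1,\dots,z_n)$, with $z_j=(y_j,x_j,x_j')\in Z$, such that

$$(x,y_1+\dots+y_n)\in G,\qquad r=f(x).$$

The topological sum $R$ of the $R_n$ is a Souslin space. For $u:Y\to\mathbb R$ and $p\in R_n$, put

$$\Lambda_u(p):=r+u(y_1)+\dots+u(y_n).$$

We seek an odd measurable $u:Y\to[-b,b]$ with $\Lambda_u\ge\beta$ on $R$.

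*Step 2: for every compact $R'\subset R$ and every $\varepsilon>0$ there is an odd continuous $u:Y\to[-b,b]$ with $\Lambda_u>\beta-\varepsilon$ on $R'$.*

The set $R'$ meets finitely many $R_n$, and appending entries $(0,x_0,x_0)$ does not change $\Lambda_u$ for odd $u$. We may therefore assume $R'\subset R_n$.

Suppose the claim is false. The functions $\Lambda_u$ in question then form a convex subset of $C(R')$ disjoint from the open convex set $\{h:h>\beta-\varepsilon\}$. Separation gives a probability $\pi$ on $R'$ with

$$\int\Lambda_u\,d\pi\le\beta-\varepsilon\quad\text{for all odd continuous }u:Y\to[-b,b].$$

Let $\sigma$ be the sum of the images of $\pi$ under $y_1,\dots,y_n$, and let $\check\sigma$ be the image of $\sigma$ under $y\mapsto-y$. Put

$$\tau:=(\check\sigma-\sigma)^+,\qquad d:=\tau(Y)=\tfrac12\|\sigma-\check\sigma\|,\qquad \bar r:=\int r\,d\pi .$$

If $u$ is the odd part of a continuous $v:Y\to[-b,b]$, then $\int u\,d\sigma=\frac12\int v\,d(\sigma-\check\sigma)$. The supremum of these numbers is $bd$, so

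$$\bar r+bd\le\beta-\varepsilon. \tag{4}$$

We now add scenarios that make $\sigma$ symmetric. Let $\theta$ be a Borel density of $\tau$ with respect to $\check\sigma$. On the disjoint union of copies $0,1,\dots,n$ of $R'$, define a measure and vectors $(\xi;v_1,\dots,v_n)$ as follows:

- on copy $0$, take the measure $\pi$ and the vectors $(x;y_1,\dots,y_n)$;
- on copy $j\ge1$, take the measure $\theta(-y_j)\,\pi$ and the vectors $(x_j';-y_j,0,\dots,0)$.

The total mass is $1+d$, and $(\xi,v_1+\dots+v_n)\in G$ everywhere. The images of the measure under $v_1,\dots,v_n$ add up to $\sigma+\tau+(n-1)d\,\delta_0$. This measure is symmetric, because $\sigma+\tau=\sigma\vee\check\sigma$.

Normalize the measure and apply an independent uniform cyclic permutation to $v_1,\dots,v_n$. We obtain $n$ symmetric random vectors in $T$ with the same sum. By Lemma 2 this sum equals $w_1+w_2+w_3$, where the $w_j$ are symmetric and take their values in a multiple of $T$. They are thus admissible and lie in a multiple of $B$. All these vectors, and $\xi$, take their values in compact sets, and $f(\xi)$ is bounded above. Now (i′) gives

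$$\beta\le\mathbb Ef(\xi)\le\frac{\bar r+cd}{1+d}.$$

Thus $\bar r+bd\ge\beta$, contrary to (4).

*Step 3: from compact sets to $R$.* This step follows the proof of Choquet's capacitability theorem [5], which is also combined with medial limits in [1].

Given $\nu$, let $\nu_k$ be its image under $y\mapsto y/k$ and put $\nu':=\sum_k2^{-k}\nu_k$. Let $\mathcal U$ be the class of odd $\nu'$-measurable functions $Y\to[-b,b]$. When proving (iii), use universally measurable functions instead. For any sequence $(u_n)$ in $\mathcal U$, Lemma 1 provides a pointwise generalized limit $u\in\mathcal U$, and then

$$\Lambda_u\ge\liminf_n\Lambda_{u_n}\quad\text{on }R. \tag{5}$$

Fix $\varepsilon>0$ and a continuous surjection $\phi:\mathbb N^{\mathbb N}\to R$. For a finite or infinite sequence $s$ in $\mathbb N$, let $N_s$ be the set of $a\in\mathbb N^{\mathbb N}$ with $a_i\le s_i$ whenever $s_i$ is defined. Call a finite $s$ *good* if some $u\in\mathcal U$ satisfies $\Lambda_u\ge\beta-\varepsilon$ on $\phi(N_s)$. The sets $N_{(s,n)}$ increase to $N_s$. By (5), $s$ is good whenever all its extensions $(s,n)$ are.

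If the empty sequence were not good, there would therefore be an infinite sequence $s$ with no good initial segment $s|k$. Since $N_s$ is compact, Step 2 gives a continuous $u\in\mathcal U$ for which the open set $\{\Lambda_u\circ\phi>\beta-\varepsilon\}$ contains $N_s$. Each point of $N_{s|k}$ shares its first $k$ coordinates with a point of $N_s$. By compactness, the open set contains $N_{s|k}$ for large $k$. Then $s|k$ is good, a contradiction.

So the empty sequence is good for every $\varepsilon$. Taking $\varepsilon=1/n$ and using (5) once more, we get $u\in\mathcal U$ with

$$\Lambda_u\ge\beta\quad\text{on }R. \tag{6}$$

*Step 4: the multiplier.* Let $y_1,\dots,y_n\in T$ have sum $0$. Repeating this list $N$ times in (6) gives $f(x_0)+N\sum_ju(y_j)\ge\beta$ for all $N$, so $\sum_ju(y_j)\ge0$. The same applies to the $-y_j$, and hence $\sum_ju(y_j)=0$. Consequently

$$\ell(y_1+\dots+y_n):=u(y_1)+\dots+u(y_n),\qquad y_j\in T,$$

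is a well-defined additive function on $L$. For $y\in T$, the additive function $t\mapsto\ell(ty)$ is bounded on $[-1,1]$. Thus $\ell$ is linear.

By (6), $f(x)+\ell(y)\ge\beta$ whenever $(x,y)\in G$ and $y\in L$. Applying this to $(x_0,ty)$ with $y\in K\cap L$ and $t\to+\infty$, we get $\ell\ge0$ on $K\cap L$.

Put $\lambda:=\ell$ on $L$ and $\lambda:=+\infty$ elsewhere. If $y,y'\in P$ and $y+y'\in L$, then $-y=y'-(y+y')\in P$, so $y$ and likewise $y'$ belong to $L$. It follows that $\lambda$ is additive on $P$ and is a multiplier. Finally, $\lambda(y)=ku(y/k)$ on the Souslin set $kT$. Hence $\lambda$ is $\nu$-measurable, or universally measurable in the case of (iii). ∎

**Remark 4** With $w_1=w_2=w_3=0$, statement (i) is just (1). In turn, (1) is equivalent to the existence of a possibly non-measurable multiplier. Indeed, under (1) the convex function $y\mapsto\inf\{f(x):(x,y)\in G\}$ on $L$ is finite at $0$ and bounded above on $T$. It therefore has an algebraic subgradient $-\ell$ at $0$, and $\ell$ extends as in Step 4. The passage to $L$ is a form of the minimal face idea of [3].

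*Two symmetric vectors test nothing more than (1).* Assume (1), and let $\xi,w_1,w_2$ satisfy the hypotheses of (i) with $w_3=0$ and common constants $t,c$. By symmetry and disintegration, there are copies $(\xi^i,w_1^i,w_2^i)$, $i\le N$, with $w_2^{i+1}=-w_2^i$ for odd $i$ and $w_1^{i+1}=-w_1^i$ for even $i$. All but two terms of $\sum_i(w_1^i+w_2^i)$ cancel. By admissibility, these two are cancelled by two points of $G$, each of weight $1/t$ and with $f\le c$. Convexity and (1) give

$$\sum_{i\le N}f(\xi^i)+2c/t\ge(N+2/t)\beta\quad\text{a.s.}$$

Taking expectations, dividing by $N$ and letting $N\to\infty$, we get $\mathbb Ef(\xi)\ge\beta$. Since (1) does not imply (ii) (Example 13), the number three is optimal.

**Remark 5** For the closed systems of [10, Theorem 2], the convex set $\{(x,y,r):(x,y)\in G,\ f(x)\le r\}$ is closed. If moreover $X$ is quasi-complete, then (1) implies (i′). Indeed, this set contains the barycenter $(\bar x,0,\mathbb E\max\{f(\xi),-N\})$ of $(\xi,\sum_jw_j,\max\{f(\xi),-N\})$ for every $N$. In this case the net of [10] can always be replaced by one multiplier as in (ii).

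Hypothesis (M) cannot be omitted from (iii). Take $C=\mathbb R^2$, $Y=\ell_2$ with its positive cone, $f(x)=x_1$, $\beta=0$ and $g(x)=-(2^{-n}(x_1+x_2/n))_n$. This closed system satisfies (1). For any multiplier, $m(a):=\lambda((2^{-n}a_n)_n)$ is a positive linear functional on $\ell_\infty$, and (2) gives $m(\mathbf 1)=1$ and $m((1/n)_n)=0$. So $m$ is a generalized limit, and it is universally measurable on $Q$ if $\lambda$ is universally measurable.

## MEASURABLE FARKAS LEMMA FOR SUBLINEAR-CONVEX SYSTEMS

We next treat the systems of [10, Theorem 4], with $S$ finite but only Borel. The passage to a cone-convex system is the one used in [7, 10].

**Theorem 6 [Measurable Farkas lemma 2]** *Let $S:Y\to\mathbb R$ be sublinear, $C\subset X$ convex, $f:C\to\mathbb R$ convex and $g:C\to Y$ be $S$-convex, all four being Borel. Let $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and put $I:=\mathbb R_+\cap\operatorname{dom}\psi$. Assume that*

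$$S(g(\bar x))<\bar\alpha\quad\text{for some }\bar x\in C,\ \bar\alpha\in I. \tag{7}$$

*The following are equivalent.*

(a) *For every $\alpha\in I$, every random vector $\xi$ in $C$ and all symmetric $w_1,w_2,w_3$ such that $f(\xi)$, $S(g(\xi))$ and the $S(w_j)$ are bounded above,*

$$\mathbb E\,S(g(\xi)+w_1+w_2+w_3)\le\alpha\ \Rightarrow\ \mathbb Ef(\xi)+\psi(\alpha)\ge0 .$$

(b) *For every Borel probability $\nu$ on $Y$ there are $\gamma\ge0$ and a $\nu$-measurable linear $\lambda:Y\to\mathbb R$ with $\lambda\le\gamma S$ and*

$$f(x)+\lambda(g(x))\ge\sup_{\alpha\in I}\{\gamma\alpha-\psi(\alpha)\},\quad\forall x\in C. \tag{8}$$

*Under (M), $\lambda$ in (b) can be taken universally measurable.*

**Proof.** • [(a) $\Rightarrow$ (b)] Consider the Borel convex system

$$\tilde C:=C\times I,\quad\tilde f(x,\alpha):=f(x)+\psi(\alpha),\quad\tilde g(x,\alpha):=(g(x),\alpha),\quad\tilde K:=\{(y,t):S(-y)+t\le0\}.$$

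Here $\tilde g(x,\alpha)\le_{\tilde K}(y,t)$ means $S(g(x)-y)\le\alpha-t$. By (7), the system is consistent and its cone $P$ is $Y\times\mathbb R$. We check (i′) with $\beta=0$ and $B:=\{(y,t):S(y)\le1,\ S(-y)\le1\}$.

Let $(\xi,a)$ and $(w_j,t_j)$ be as in (i′), with

$$S(g(\xi)-w_1-w_2-w_3)\le a-t_1-t_2-t_3 .$$

The variables $a$, $t_j$ and $S(\pm w_j)$ are bounded, and $\psi(a)$ is bounded below. Hence $f(\xi)$ and $S(g(\xi))$ are bounded above. Apply (a) to the vectors $-w_j$ and to $\alpha:=\mathbb Ea\in I$. With Jensen's inequality it gives $\mathbb Ef(\xi)\ge-\psi(\alpha)\ge-\mathbb E\psi(a)$, which proves (i′).

Theorem 3, applied with $\nu\otimes\delta_0$, yields a linear multiplier $(y,t)\mapsto\lambda(y)-\gamma t$ with $\lambda$ being $\nu$-measurable. Under (M) it yields a universally measurable one. Positivity at the points $(0,-1)$ and $(-y,-S(y))$ of $\tilde K$ gives $\gamma\ge0$ and $\lambda\le\gamma S$. Inequality (2) becomes (8).

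• [(b) $\Rightarrow$ (a)] Let $\nu$ be the average of the laws of the $w_j$. Each $\lambda(w_j)$ is symmetric and bounded above, so it has mean zero. By (8),

$$f(\xi)+\gamma S\Big(g(\xi)+\sum_jw_j\Big)\ge\gamma\alpha-\psi(\alpha)+\sum_j\lambda(w_j),$$

and (a) follows on taking expectations. ∎

**Corollary 7 [Measurable Hahn-Banach theorem]** *Let $S:Y\to\mathbb R$ be Borel and sublinear, $y_0\in Y$ and $\beta\in\mathbb R$. The following are equivalent.*

(a) *$\mathbb E\,S(y_0+w_1+w_2+w_3)\ge\beta$ for all symmetric $w_1,w_2,w_3$ with the $S(w_j)$ bounded above.*

(b) *For every Borel probability $\nu$ on $Y$ there is a $\nu$-measurable linear $\lambda\le S$ with $\lambda(y_0)\ge\beta$.*

*Under (M), $\lambda$ in (b) can be taken universally measurable.*

**Proof.** That (b) implies (a) is seen as in Theorem 6. Conversely, (a) gives (i′) for $C=X=Y$, $f=S$, $g(x)=y_0-x$, $K=\{0\}$ and $B=\{y:S(\pm y)\le1\}$. Here $P=Y$, and (2) reads $S(x)-\lambda(x)\ge\beta-\lambda(y_0)$ for all $x$. By homogeneity, $\lambda\le S$ and $\lambda(y_0)\ge\beta$. ∎

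## MEASURABLE MULTIPLIERS AND EXPECTATION

In this section $V$ is a separable Banach space with closed unit ball $B_V$, and $Y=V^*$ carries the $w^*$-topology. Measurability refers to this topology, while "bounded" refers to the norm. The expectation of a bounded random vector is defined by $\langle\mathbb Ew,v\rangle=\mathbb E\langle w,v\rangle$, $v\in V$. We consider the condition

**(H)** *$B_V$ is uniformly homeomorphic to a subset of a Hilbert space.*

It holds for $\ell_1$ and $L^1[0,1]$ by means of the Mazur map. More generally, it holds for separable Banach lattices of finite cotype [4, 18] and, by a theorem of Raynaud (see [21]), for preduals of von Neumann algebras.

**Theorem 8 [Automatic barycentric formula]** *Assume (H), and let $w$ be a bounded random vector in $Y$. There is a Borel probability $\nu$ on $Y$ such that, for every bounded $\nu$-measurable linear functional $\lambda$, the variable $\lambda(w)$ is measurable for the completed probability and*

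$$\mathbb E\lambda(w)=\lambda(\mathbb Ew). \tag{9}$$

*In particular, every universally measurable linear functional on $Y$ satisfies (9) for all bounded $w$.*

**Proof.** By Lemma 9 below, for each $k$ there are a copy $w^k$ of $w-\mathbb Ew$ and bounded symmetric vectors $w_1^k,w_2^k,w_3^k$ with

$$\mathbb E\|w^k-w^k_1-w^k_2-w^k_3\|\le1/k .$$

Let $\nu$ be a countable convex combination, with positive weights, of the laws of $w$ and of all the $w_j^k$. If $\lambda$ is bounded, linear and $\nu$-measurable, then $\mathbb E\lambda(w_j^k)=0$ by symmetry. Hence

$$|\mathbb E\lambda(w)-\lambda(\mathbb Ew)|=|\mathbb E\lambda(w^k)|\le\|\lambda\|/k\quad\text{for all }k,$$

which gives (9).

A universally measurable linear functional on a separable Banach space is continuous [6]. Applying this to the norm-closed separable subspaces of $Y$ shows that universally measurable linear functionals on $Y$ are bounded. The last assertion follows. ∎

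**Lemma 9** *Assume (H). Let $\mu$ be the law of a bounded random vector in $Y$ with mean zero, and let $\varepsilon>0$. On some probability space there are a vector $w$ with law $\mu$ and bounded symmetric vectors $w_1,w_2,w_3$ such that $\mathbb E\|w-w_1-w_2-w_3\|\le\varepsilon$.*

**Proof.** We may assume that $\mu$ is carried by the unit ball. Let $\Gamma$ be the free group on two generators, and give $\Omega:=Y^\Gamma$ the product measure $\mu^\Gamma$. Let $w$ be the coordinate at the identity, and let $\theta_1,\theta_2$ be the shifts by the generators.

Choose an orthonormal basis of $L^2(\mu)$ containing $1$. Finite products of its members, evaluated at distinct coordinates, form an orthonormal basis of $L^2(\Omega)$. The group $\Gamma$ permutes the nonconstant products freely, since it has no nontrivial finite subgroup. So it acts on the functions of mean zero as a multiple of the regular representation.

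In the regular representation, the sum of the two generators and their inverses has norm $2\sqrt3$ [12]. For $\zeta$ of mean zero we thus have

$$\sum_{j=1}^2\|\zeta\circ\theta_j-\zeta\|_2^2\ge(4-2\sqrt3)\|\zeta\|_2^2\ge\tfrac12\|\zeta\|_2^2 .$$

Centering and summing over coordinates, we obtain for every simple function $\zeta$ with values in a Hilbert space

$$\iint\|\zeta(\omega)-\zeta(\omega')\|^2\,d\omega\,d\omega'\le4\sum_{j=1}^2\mathbb E\|\zeta\circ\theta_j-\zeta\|^2. \tag{10}$$

Let $\Psi$ be the embedding of $B_V$ given by (H). It is bounded, being uniformly continuous on a bounded convex set. Uniform continuity of $\Psi^{-1}$ and of $\Psi$ provides $c_1,c_2>0$ such that, for all $v,v'\in B_V$,

$$\|v-v'\|\le\frac\varepsilon2+c_1\|\Psi v-\Psi v'\|^2,\qquad\|\Psi v-\Psi v'\|^2\le\frac{\varepsilon}{16c_1}+c_2\|v-v'\| .$$

Let $\mathcal H$ be the convex set of simple functions $h:\Omega\to B_V$, and put $\kappa:=4c_1c_2$. Using $\mathbb Ew=0$, the last two inequalities, and (10) for $\zeta=\Psi\circ h$, we get for all $h\in\mathcal H$

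$$\mathbb E\langle w,h\rangle=\mathbb E\langle w,h-\mathbb Eh\rangle\le\iint\|h(\omega)-h(\omega')\|\,d\omega\,d\omega'\le\varepsilon+\kappa\sum_{j=1}^2\mathbb E\|h\circ\theta_j-h\|. \tag{11}$$

We now use the Hahn-Banach-Lagrange theorem [24, Theorem 1.11]: if $S$ is finite and sublinear, and $A$ is affine and $k$ convex on a convex set, then some linear $\ell\le S$ satisfies $\inf(\ell\circ A+k)=\inf(S\circ A+k)$. Take for $S$ the sum of the two norms on $L^1(\Omega;V)^2$ multiplied by $\kappa$, and put $Ah:=(h\circ\theta_j-h)_{j=1,2}$ and $k(h):=-\mathbb E\langle w,h\rangle$ on $\mathcal H$.

Since $V$ is separable, $\ell$ is represented by two random vectors $F_1,F_2$ in $Y$ of norm at most $\kappa$. By (11) and the invariance of the measure,

$$\mathbb E\Big\langle w-\sum_{j=1}^2(F_j\circ\theta_j^{-1}-F_j),\ h\Big\rangle\le\varepsilon,\quad\forall h\in\mathcal H.$$

Taking the supremum over $h$ gives

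$$\mathbb E\Big\|w-\sum_{j=1}^2(F_j\circ\theta_j^{-1}-F_j)\Big\|\le\varepsilon .$$

The vectors $F_j\circ\theta_j^{-1}$ and $F_j$ have the same law. By Lemma 2, the sum is a sum of three bounded symmetric vectors. ∎

A medial limit is sometimes required to commute with integrals [1, 16], and sometimes only to be universally measurable [14]. The next result shows that the two definitions describe the same objects.

**Corollary 10** *Let $m$ be a finitely additive probability on all subsets of $\mathbb N$ that is universally measurable on $\{0,1\}^{\mathbb N}$. For every uniformly bounded sequence of random variables $u_n$ on a complete probability space,*

$$\mathbb E\int u_n\,dm(n)=\int\mathbb Eu_n\,dm(n).$$

**Proof.** For $a\in Q$ we have $\int a_n\,dm(n)=-1+\int_{-1}^1m\{n:a_n>s\}\,ds$. The Riemann sums of the last integral are universally measurable in $a$. Hence so is the functional $a\mapsto\int a_n\,dm(n)$, first on $Q$ and then, by homogeneity, on $\ell_\infty$. Apply Theorem 8 with $V=\ell_1$. ∎

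**Corollary 11 [Measurable Farkas lemma 3]** *Assume (H). Let $(C,f,g,K)$ be a Borel convex system such that $g(x_0)$ lies in the norm interior of $-K$ for some $x_0\in C$. Then all multipliers are bounded linear functionals on $Y$, and statements (i) and (ii) of Theorem 3 are equivalent to:*

(iv) *For every bounded $w$ with $\mathbb Ew=0$ and every random vector $\xi$ in $C$ with $f(\xi)$ bounded above,*

$$g(\xi)\le_Kw\ \text{ a.s.}\ \Rightarrow\ \mathbb Ef(\xi)\ge\beta .$$

**Proof.** We have $(x_0,y)\in G$ for all $y$ in a ball about $0$. Thus $P=Y$, and multipliers are bounded by (3). Compact subsets of $Y$ are bounded, and bounded symmetric vectors have mean zero, so (iv) implies (i′). Conversely, assume (ii) and let $w,\xi$ be as in (iv). Take a multiplier that is measurable for the probability $\nu$ of Theorem 8. Then $f(\xi)+\lambda(w)\ge\beta$ by (3), and $\mathbb E\lambda(w)=0$ by (9). ∎

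If $K$ is $w^*$-closed and $g$ is bounded and Borel, (iv) reads $\mathbb Eg(\xi)\in-K\Rightarrow\mathbb Ef(\xi)\ge\beta$. In this setting measurable prices exist exactly when no lottery that is feasible on average does better than $\beta$.

For the examples, let $D:=\{0,1\}^{\mathbb N}$, let $\mu_0$ be the fair coin measure on $D$, and let $(\varphi_k)$ be dense in the unit ball of $C(D)$.

**Example 12** *The limit superior of a net of coordinate functionals on $\ell_\infty$ can be Borel and yet have no universally measurable linear minorant.* Let $\mathcal A$ be the countable family of clopen sets $A\subset D$ with $\mu_0(A)=1/2$. On $\ell_\infty(\mathcal A)$ put

$$S(y):=\inf_{F\subset D\text{ finite}}\ \sup\{y_A:\ A\in\mathcal A,\ A\supset F\}.$$

This is the limit superior along a filter that Solecki [25] used in his study of Fatou's lemma. It is sublinear, and $|S(y)|\le\|y\|$.

It is also Borel. Indeed, $S(y)<c$ holds if and only if, for some $k$ and some rational $q<c$, there is $t\in D^k$ such that $y_A\le q$ whenever $t\in A^k$. For fixed $k$ and $q$ this defines a closed set of $y$, since $D^k$ is compact.

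The vector $w(t):=(1-2\cdot1_A(t))_{A\in\mathcal A}$ on $(D,\mu_0)$ has mean zero, and $S(w(t))=-1$ for all $t$. Every linear $\lambda\le S$ is therefore bounded and violates (9). By Theorem 8, there is one probability $\nu$ for which no linear minorant of $S$ is measurable.

We shall also use Choquet's functional $\operatorname{at}(x):=\sum_{t\in D}x(\{t\})$ on $C(D)^*$ (see [20]). It is linear and bounded. It is Borel, because

$$\operatorname{at}(x)=\lim_k\lim_n\sum_{s\in\{0,1\}^n}\chi_k(x([s])),$$

where $[s]$ is the cylinder of $s$ and $\chi_k(r):=\operatorname{sign}(r)(|r|-1/k)^+$.

**Example 13** *Measurable multipliers can fail to exist for countably many continuous affine inequalities on a compact convex set, with a Borel affine objective and a Slater point.* Let $C\subset X:=C(D)^*$ be the set of probabilities, let $K$ be the positive cone of $\ell_\infty$, and put

$$g(x):=(\langle x-\mu_0,\varphi_k\rangle-1)_k,\qquad f(x):=-2\operatorname{at}(x),\qquad\beta:=-1 .$$

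Feasibility means $\|x-\mu_0\|\le1$, and $\|x-\mu_0\|\ge2\operatorname{at}(x)$ on $C$. So (1) holds, and $\mu_0$ is a Slater point. On $(D,\mu_0)$ take $\xi(t):=\delta_t$ and $w:=g(\xi)+\mathbf 1$. Then $\mathbb Ew=0$, $g(\xi)\le_Kw$ and $f(\xi)=-2$. Thus (iv) fails, and so does (ii).

Choquet's functional violates (9) for $w(t)=\delta_t$, so Theorem 8 is false for $V=C(D)$. For sequences of constraints with values in a dual Banach lattice, we can say exactly when it is true.

**Proposition 14** *Let $W$ be a separable Banach lattice and $V=\ell_1(W)$, so that $Y=\ell_\infty(W^*)$. The first assertion of Theorem 8 holds for all bounded $w$ if and only if $W$ has finite cotype.*

**Proof.** If $W$ has finite cotype, so has the Banach lattice $V$, and (H) holds.

Suppose that it has not. Let $C_n\subset C(D)$ consist of the functions of the first $n$ coordinates, and let $M_n:C(D)\to C_n$ be the conditional expectation for $\mu_0$. By the Maurey-Pisier theorem [15], a space without finite cotype contains 2-isomorphic copies of all $\ell_\infty^N$. So there are linear maps $J_n:C_n\to W$ with $\|\varphi\|\le\|J_n\varphi\|\le2\|\varphi\|$.

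For $s\in\{0,1\}^n$, choose $e_s\in W^*$ of norm at most $1$ such that $\langle e_s,J_n\varphi\rangle$ is the value of $\varphi\in C_n$ on $[s]$. Put $w(t):=(e_{t|n})_n$ on $(D,\mu_0)$.

Given any $\nu$, apply Lemma 1 to the mappings $y\mapsto(\langle y_n,J_nM_n\varphi_k\rangle)_n/(1+2\|y\|)$. For the resulting generalized limit $m$, the formula

$$\langle Uy,\varphi\rangle:=m\big((\langle y_n,J_nM_n\varphi\rangle)_n\big)$$

defines a bounded linear $\nu$-measurable operator $U:Y\to C(D)^*$. Since $\langle e_{t|n},J_nM_n\varphi\rangle=(M_n\varphi)(t)$, we have $Uw(t)=\delta_t$ and $U\mathbb Ew=\mu_0$. The bounded $\nu$-measurable functional $\lambda:=\operatorname{at}\circ U$ thus satisfies $\lambda(w)=1$ everywhere, while $\lambda(\mathbb Ew)=0$. ∎

**Remark 15** Free groups were used by Foreman and Wehrung [11] to obtain a non-measurable set from the Hahn-Banach theorem. The idea behind Lemma 9 is the link between spectral gap and uniqueness of invariant means [22], and the transfer of a spectral gap through a uniform embedding of the ball follows Ozawa [19]. To our knowledge, Theorem 8 is new even for $\ell_\infty$. We do not know whether (H) can be replaced by finite cotype for general separable Banach spaces.
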